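\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{loj}{\L{}ojasiewicz's Inequality}

\title{A Short Convergence Proof for the Self-scaled Approximate $\ell_0$ Regularization Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Self-scaled Approximate $\ell_0$ Regularization Model (SARM) of Song and Wang estimates regression coefficients and outliers by an alternating algorithm. Their convergence theorem states that bounded iterates have finite length and tend to a critical point. Its proof treats both blocks of variables in the nonsmooth Kurdyka--\L{}ojasiewicz framework. We give a much shorter proof by showing that the algorithm is exactly gradient descent on a continuously differentiable function of the coefficients alone. The only outside result needed is the classical gradient inequality for analytic functions, applied at one point. The proof covers all step sizes in $(0,2)$, including the unit step used in practice. A separate elementary argument shows that the iterates are always bounded. Finally, we derive the SARM error bound in a few lines, with no uniqueness or compactness assumption.
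\end{abstract}

\noindent\textbf{Keywords:} Robust regression $\cdot$ Outlier detection $\cdot$ Gradient descent $\cdot$ \L{}ojasiewicz inequality

\section{Introduction}

Consider a regression problem in which some of the $m$ responses are grossly corrupted:
\begin{equation}\label{model}
y=Xw^{true}+e+z^{true}.
\end{equation}
Here $X\in\mathbb{R}^{m\times n}$ has full column rank, $e$ is ordinary noise, and the sparse vector $z^{true}$ contains the outliers. Song and Wang \cite{SW} proposed SARM to estimate $w^{true}$ and $z^{true}$ together. They established a convergence theorem for its algorithm \cite[Theorem 3]{SW} and an error bound for its global minimizer \cite[Theorem 4]{SW}. Three lines of earlier work bear on these results.

The first line is the convergence theory of descent methods. \L{}ojasiewicz's gradient inequality \cite{Loj} was applied to discrete iterations for analytic costs by Absil, Mahony and Andrews \cite{AMA}, and the method was extended to nonsmooth block algorithms in \cite{ABS,BST}. The proof in \cite{SW}, which is the only earlier one we know for SARM, follows the nonsmooth theory. It needs a quadratic bound with three auxiliary constants, a subgradient estimate, a description of the limit set, a semialgebraicity check and a uniformized Kurdyka--\L{}ojasiewicz (KL) inequality. We use the original smooth telescoping argument instead. Our passage from finitely many pieces to a single function resembles the rule for pointwise minima in \cite{LP}.

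The second line connects outlier penalties with robust losses. Minimizing out an auxiliary variable is the principle of half-quadratic regularization \cite{GY}, and She and Owen \cite{SO} related thresholding of outliers to M-estimation. Their penalties depend on $z$ only. The SARM penalty also depends on the residual and produces a different loss, but the same viewpoint applies.

The third line concerns boundedness of correction methods. The perceptron cycling theorem \cite{BL} was generalized by Amaldi and Hauser \cite{AH} using intersections of cylinders; see \cite{Harks} for recent developments. We adapt the cylinder construction to SARM.

This paper makes three contributions:
\begin{enumerate}
\item We identify the algorithm with gradient descent on an explicit loss. This gives a complete proof of \cite[Theorem 3]{SW} in about a page, for a larger range of step sizes and without the five ingredients listed above.
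\item We show that the boundedness hypothesis of that theorem always holds. This addition is not needed for the short proof.
\item We obtain the error bound by comparing two values of the same loss. Berge's maximum theorem and the analysis of limits in the regularization parameter are no longer needed.
\end{enumerate}

Section \ref{sec:model} recalls the model and reduces it to one block of variables. Section \ref{sec:theory} states the results. Appendices A and B prove convergence and the error bound, respectively.

\subsection{Notations}

We write $x_i^T$ for the $i$-th row of $X$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $[w;z]$ for concatenation. Scalar functions act on vectors entrywise. As in \cite{SW}, a point $u^*$ is \emph{critical} for $H$ if $0$ belongs to the limiting subdifferential of $H$ at $u^*$. A sufficient condition is that $0$ be a Fr\'echet subgradient, which means
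\begin{equation}\label{frechet}
H(u)\ge H(u^*)+o(\|u-u^*\|)\qquad\text{as }u\to u^*.
\end{equation}

\section{The Model and Its Reduction}\label{sec:model}

\subsection{Model Formulation and Algorithm}

After the preconditioning step of \cite{SW} we have $X^TX=I$, so $\|Xd\|=\|d\|$ for all $d$ and $\|x_i\|\le1$. For $\delta>0$, SARM minimizes
\[
H(w,z)=\frac12\|y-Xw-z\|^2+\delta\sum_{i=1}^m\frac{|z_i|}{S(y_i-x_i^Tw)},
\qquad
S(r)=\begin{cases}\dfrac{r^2+\delta}{2\sqrt\delta},&|r|\le\sqrt\delta,\\[6pt] |r|,&|r|>\sqrt\delta.\end{cases}
\]
The function $S$ is positive and $C^1$. The algorithm takes a gradient step in $w$ and then minimizes in $z$:
\begin{equation}\label{alg}
w^{k+1}=w^k-\alpha\nabla_wH(w^k,z^k),\qquad z^{k+1}=\arg\min_z H(w^{k+1},z).
\end{equation}
The starting point in \cite{SW} is zero; here it may be arbitrary.

\begin{remark}
Iteration (\ref{alg}) is the one described in Section 2.2 of \cite{SW} and analysed in its Appendix A. The displayed pseudocode there differs from it by a sign in the $w$-update and an index in the $z$-update, which we read as misprints.
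\end{remark}

\subsection{Eliminating the Outlier Variable}

Define
\[
T(r)=\begin{cases}0,&|r|\le\sqrt\delta,\\[2pt] r-\dfrac{\delta}{r},&|r|>\sqrt\delta,\end{cases}
\qquad
\rho(r)=\begin{cases}\dfrac{r^2}{2},&|r|\le\sqrt\delta,\\[6pt] \delta-\dfrac{\delta^2}{2r^2},&|r|>\sqrt\delta,\end{cases}
\qquad
F(w)=\sum_{i=1}^m\rho(y_i-x_i^Tw).
\]
The map $T$ is continuous with slopes in $[0,2]$, so it is $2$-Lipschitz. The two branches of $\rho$ have derivatives $r$ and $\delta^2/r^3$. They agree in value and in derivative at $|r|=\sqrt\delta$, so $\rho$ and $F$ are $C^1$.

\begin{lemma}[Reduction]\label{reduction}
For every $w$, we have $\min_zH(w,z)=F(w)$, and the unique minimizer is $z=T(y-Xw)$. For all $k\ge1$, iteration (\ref{alg}) satisfies
\begin{equation}\label{gd}
w^{k+1}=w^k-\alpha\nabla F(w^k),\qquad z^k=T(y-Xw^k).
\end{equation}
\end{lemma}

\section{Theoretical Analysis}\label{sec:theory}

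\subsection{Convergence Analysis}

We quote one result, which is the classical smooth case of the KL inequality quoted in \cite{SW}.

\begin{loj}[{\cite{Loj}; see also \cite[Theorem 1]{Feehan}}]
If $f$ is real analytic near $\bar w\in\mathbb{R}^n$, there are $C>0$ and $\theta\in(0,1)$ such that $|f(w)-f(\bar w)|^\theta\le C\|\nabla f(w)\|$ for all $w$ near $\bar w$.
\end{loj}

Given Lemma \ref{reduction}, the argument has three steps.

\medskip\noindent\textbf{STEP 1. (Descent.)}
\begin{lemma}\label{descent}
For $k\ge1$,
\[
F(w^k)-F(w^{k+1})\ge\Big(1-\frac\alpha2\Big)\|\nabla F(w^k)\|\,\|w^{k+1}-w^k\|.
\]
\end{lemma}

\noindent\textbf{STEP 2. (A Gradient Inequality at One Point.)}
\begin{lemma}\label{gradient}
For every $\bar w\in\mathbb{R}^n$ there are $R,C>0$ and $\theta\in(0,1)$ such that
\[
|F(w)-F(\bar w)|^\theta\le C\|\nabla F(w)\|\qquad\text{whenever }\|w-\bar w\|<R.
\]
\end{lemma}

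\noindent\textbf{STEP 3. (Telescoping.)}
\begin{theorem}\label{main}
Let $0<\alpha<2$, and suppose that the sequence generated by (\ref{alg}) is bounded. Then:
\begin{enumerate}
\item $\displaystyle\sum_{k=1}^\infty\big\|[w^{k+1};z^{k+1}]-[w^k;z^k]\big\|<\infty$.
\item $[w^k;z^k]$ converges to a critical point $[w^*;z^*]$ of $H$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3]{SW}, which assumes $\alpha\le2/L$. The constant constructed there is $L=1+\delta(L_1L_2+L_3)$, where $L_1,L_2>0$ and $L_3$ is a Lipschitz constant of $S'/S$. Since $(S'/S)'(0)=2/\delta$, we have $L\ge3$. That range therefore misses the default step $\alpha=1$. The value $\alpha=0$ must be excluded in both statements, because $w^k$ then never moves.
\end{remark}

Although $F$ is bounded and hence not coercive, the hypothesis on the iterates can be dropped.

\begin{theorem}\label{bounded}
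For every $\alpha>0$, the sequence generated by (\ref{alg}) is bounded. Hence both conclusions of Theorem \ref{main} hold unconditionally for $0<\alpha<2$.
\end{theorem}

\subsection{Error Bound Analysis}

Assume (\ref{model}), and put $\varepsilon=\|e\|^2$ and $k^{true}=\|z^{true}\|_0$.

\begin{definition}[\cite{CT}]
A matrix $A$ has the Restricted Isometry Property (RIP) of order $s$ with constant $\mu_s\in(0,1)$ if $(1-\mu_s)\|u\|^2\le\|Au\|^2\le(1+\mu_s)\|u\|^2$ whenever $\|u\|_0\le s$.
\end{definition}

\begin{theorem}\label{error}
Let $[w^*;z^*]$ be any global minimizer of $H$, and let $D=\frac12\|y-Xw^*-z^*\|^2$.
\begin{enumerate}
\item If $\min_w\frac12\|y-Xw\|^2\ge\varepsilon$ and $\delta\ge\|e+z^{true}\|^2$, then $D\ge\varepsilon$ and $\|w^*-w^{true}\|\le\sqrt\delta$.
\item Let $\delta>0$ be any value for which $D\ge\varepsilon/2$. If $\lambda>1$ and $[X,I]$ has the RIP of order $s=\big(\frac{\lambda^2}{\lambda^2-1}+1\big)k^{true}+n$, then
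\[
\|w^*-w^{true}\|\le\frac{\lambda\sqrt{m\delta}+\sqrt\varepsilon}{\sqrt{1-\mu_s}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Assuming $\min_w\frac12\|y-Xw\|^2\ge\varepsilon$, together with uniqueness and compactness conditions, \cite[Theorem 4]{SW} asserts that there is $\delta^{lb}>0$ such that all $\delta\ge\delta^{lb}$ satisfy $D\ge\varepsilon$ and
\[
\|w^*-w^{true}\|\le\min_{\lambda>1}\frac{(\lambda-\frac1\lambda+1)\sqrt{m\delta}+\varepsilon}{\sqrt{1-\mu_s}}.
\]
The right side is at least $\sqrt\delta$. Thus Part 1 proves that statement as printed, with any positive $\delta^{lb}\ge\|e+z^{true}\|^2$.

For such large $\delta$, however, SARM is ordinary least squares. The informative estimate is Part 2, which covers every $\delta$ treated by the argument in \cite{SW} and has a smaller coefficient of $\sqrt{m\delta}$. It includes two corrections. First, the noise term is $\sqrt\varepsilon$, which is what the estimate $\|X^Te\|\le\|e\|$ gives in that argument as well. Second, the RIP is imposed on $[X,I]$, the matrix used in \cite{GARD}, instead of $[I,X^T]$. For a coordinate vector $b$, the latter matrix annihilates the $(n+1)$-sparse vector $[-X^Tb;b]$. It therefore cannot have the RIP of order $s$ when $k^{true}\ge1$.
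\end{remark}

\section{Conclusion}

After its first step, the SARM algorithm is gradient descent for the loss $\rho$. Its convergence follows from a scalar curvature bound and the classical inequality of \L{}ojasiewicz, with no assumption beyond $X^TX=I$ and $0<\alpha<2$. The same loss gives the error bound directly.

\appendix
\section*{Appendix A: Proof of Convergence}
\setcounter{section}{1}

\subsection{Proofs of the Three Lemmas}

\begin{proof}[Proof of Lemma \ref{reduction}]
For fixed $r$, the function $\zeta\mapsto\frac12(r-\zeta)^2+\delta|\zeta|/S(r)$ has the unique minimizer $\operatorname{sign}(r)\max\{|r|-\delta/S(r),0\}$. If $|r|\le\sqrt\delta$, then $S(r)\le\sqrt\delta$, so the minimizer is $0$ and the minimum is $r^2/2$. Otherwise the minimizer is $r-\delta/r$ and the minimum is
\[
\frac{\delta^2}{2r^2}+\delta\Big(1-\frac{\delta}{r^2}\Big)=\rho(r).
\]
Summing over the coordinates proves the first assertion.

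For $k\ge1$, the differentiable function $H(\cdot,z^k)-F$ is therefore nonnegative and vanishes at $w^k$. Its gradient vanishes there too, which gives (\ref{gd}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{descent}]
The function $r-\rho'(r)$ is continuous and equals $0$ or $r-\delta^2/r^3$, so it is nondecreasing. Hence $r^2/2-\rho(r)$ is convex, that is, $\rho(r+t)\le\rho(r)+\rho'(r)t+t^2/2$. Summing over the residuals and using $\|Xd\|=\|d\|$, we get
\[
F(w+d)\le F(w)+\nabla F(w)^Td+\tfrac12\|d\|^2.
\]
Take $w=w^k$ and $d=-\alpha\nabla F(w^k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gradient}]
Let $\bar r=y-X\bar w$. For each $i$, replace $\rho$ in the $i$-th term of $F$ by one of its two branches. We allow $r^2/2$ if $|\bar r_i|\le\sqrt\delta$, and $\delta-\delta^2/(2r^2)$ if $|\bar r_i|\ge\sqrt\delta$. This produces finitely many functions $f$, each analytic near $\bar w$ and satisfying $f(\bar w)=F(\bar w)$.

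For $w$ near $\bar w$, the branch that $\rho$ uses at $y_i-x_i^Tw$ is an allowed one, for every $i$. So $F(w)=f(w)$ and $\nabla F(w)=\nabla f(w)$ for one of these functions $f$. Apply \L{}ojasiewicz's inequality to each $f$, on a common ball where $|F-F(\bar w)|\le1$, and take the largest $C$ and the largest $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Let $\bar w$ be a cluster point of $\{w^k\}$, and take $R,C,\theta$ from Lemma \ref{gradient}. By Lemma \ref{descent} and continuity, $a_k=F(w^k)-F(\bar w)$ decreases to $0$ for $k\ge1$. Put
\[
b_k=\frac{C\,a_k^{1-\theta}}{(1-\theta)(1-\alpha/2)}.
\]
We claim that
\begin{equation}\label{step}
\|w^{k+1}-w^k\|\le b_k-b_{k+1}\qquad\text{whenever }k\ge1\text{ and }\|w^k-\bar w\|<R.
\end{equation}
If $a_k=0$, then $a_{k+1}=0$, and Lemma \ref{descent} with (\ref{gd}) gives $w^{k+1}=w^k$. If $a_k>0$, then the concavity of $t^{1-\theta}$ and Lemmas \ref{descent} and \ref{gradient} give
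\[
b_k-b_{k+1}\ge\frac{C\,(a_k-a_{k+1})}{(1-\alpha/2)\,a_k^\theta}\ge\frac{C\|\nabla F(w^k)\|}{a_k^\theta}\,\|w^{k+1}-w^k\|\ge\|w^{k+1}-w^k\|.
\]

Choose $K\ge1$ with $\|w^K-\bar w\|+b_K<R$. By (\ref{step}) and induction, $\|w^k-\bar w\|+b_k<R$ for all $k\ge K$. Thus (\ref{step}) holds for all these $k$, and $\sum_{k\ge K}\|w^{k+1}-w^k\|\le b_K$. Since $T$ is $2$-Lipschitz, $\|z^{k+1}-z^k\|\le2\|w^{k+1}-w^k\|$. This proves Part 1, and so the sequence has a limit $[w^*;z^*]$.

Passing to the limit in (\ref{gd}) gives $\nabla F(w^*)=0$ and $z^*=T(y-Xw^*)$. By Lemma \ref{reduction},
\[
H(w,z)-H(w^*,z^*)\ge F(w)-F(w^*)=o(\|w-w^*\|).
\]
This is (\ref{frechet}), which proves Part 2.
\end{proof}

\subsection{Proof of Theorem \ref{bounded}}

\begin{proof}
Fix $k\ge1$, and write $u=w^k$, $v=w^{k+1}$ and $r=y-Xu$. By (\ref{gd}), $v-u=\sum_it_ix_i$ with $t_i=\alpha\rho'(r_i)$. We have $t_ir_i\ge0$. Also $|\rho'|\le\sqrt\delta$, so $\|v-u\|\le\alpha\sqrt{m\delta}$. With $B=\|y\|_\infty+\alpha\sqrt{m\delta}$, it follows that
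\begin{equation}\label{sign}
t_i\,x_i^Tv=t_i\big(y_i-r_i+x_i^T(v-u)\big)\le B|t_i|.
\end{equation}

For $J\subseteq\{1,\dots,m\}$, let $P_J$ be the orthogonal projection onto $\{x_i:i\in J\}^\perp$. Let $\eta>0$ be the least nonzero number among all the $\|P_Jx_i\|$. Define
\[
c_0=0,\qquad c_{j+1}=c_j+\eta^{-2}\big(B+\sqrt{c_j}+1\big)^2,\qquad \Phi(w)=\max_J\big(\|P_Jw\|^2+c_{|J|}\big).
\]
The sublevel sets of $\Phi$ are intersections of cylinders, as in \cite{AH}. The function $\Phi$ does not depend on $k$, and $J=\emptyset$ shows that $\Phi(w)\ge\|w\|^2$. Since $|T(r)|\le|r|$, the theorem will follow from $\Phi(v)\le\Phi(u)$.

Let $J$ attain the maximum at $v$, and put $P=P_J$ and $j=|J|$. Comparing $J$ with $\emptyset$ gives $\|v-Pv\|^2\le c_j$. By (\ref{sign}),
\[
t_i\,x_i^TPv\le\big(B+\sqrt{c_j}\big)|t_i|\qquad\text{for all }i.
\]
If $Px_i\ne0$, then $i\notin J$, and comparing $J$ with $J\cup\{i\}$ gives
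\[
\frac{(x_i^TPv)^2}{\|Px_i\|^2}=\|Pv\|^2-\|P_{J\cup\{i\}}v\|^2\ge c_{j+1}-c_j,
\qquad\text{so}\qquad |x_i^TPv|>B+\sqrt{c_j}.
\]
The last two displays force $t_i\,x_i^TPv\le0$. This also holds trivially if $Px_i=0$. Summing over $i$ gives $(v-u)^TPv\le0$, whence $\|Pv\|\le\|Pu\|$. Therefore
\[
\Phi(v)=\|Pv\|^2+c_j\le\|Pu\|^2+c_j\le\Phi(u).\qedhere
\]
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{error}}

\begin{proof}
Put $r=y-Xw^*$. By Lemma \ref{reduction}, $z^*=T(r)$ and $w^*$ minimizes $F$. We use the bounds $\rho(t)\le t^2/2$ and $\rho(t)\le\delta$.

\emph{Part 1.} We have $F(w^*)\le F(w^{true})\le\frac12\|e+z^{true}\|^2\le\delta/2$. Since $\rho(t)>\delta/2$ for $|t|>\sqrt\delta$, every $|r_i|$ is at most $\sqrt\delta$. Hence $z^*=0$ and $D=\frac12\|y-Xw^*\|^2\ge\varepsilon$. Moreover $0=\nabla F(w^*)=-X^Tr$, so $w^*-w^{true}=X^T(e+z^{true})$. This vector has norm at most $\sqrt\delta$.

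\emph{Part 2.} At $w^{true}$, bound $\rho$ by $\delta$ on the support of $z^{true}$ and by $e_i^2/2$ elsewhere. This gives
\[
D+\delta\sum_{i=1}^m\max\Big\{1-\frac{\delta}{r_i^2},\,0\Big\}=H(w^*,z^*)\le F(w^{true})\le\frac\varepsilon2+\delta k^{true},
\]
where a term with $r_i=0$ is read as $0$. As $D\ge\varepsilon/2$, the sum is at most $k^{true}$. Consequently at most $k^{true}\lambda^2/(\lambda^2-1)$ indices satisfy $|r_i|\ge\lambda\sqrt\delta$.

Let $\zeta$ agree with $r$ on these indices and vanish elsewhere. Then $\|r-\zeta\|\le\lambda\sqrt{m\delta}$, and the vector $[w^*-w^{true};\zeta-z^{true}]$ has at most $s$ nonzero entries. By (\ref{model}), its image under $[X,I]$ is $e-(r-\zeta)$. The RIP now yields
\[
\sqrt{1-\mu_s}\,\|w^*-w^{true}\|\le\|e-(r-\zeta)\|\le\sqrt\varepsilon+\lambda\sqrt{m\delta}.\qedhere
\]
\end{proof}

\end{document}
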